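\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\fl}[1]{\lfloor#1\rfloor}

\begin{document}

\begin{frontmatter}

\title{A tangent-line proof of the best lower bound on the probability that a binomial exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binomial random variable with parameters $n$ and $p$ is known to exceed its mean with probability at least $1/4$ whenever $\ln(4/3)/n\le p<1$. A short self-contained proof is given, which also covers the case of equality and the optimality of the constant $\ln(4/3)$. The main step uses only the fact that a convex function lies above its tangent lines.
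\end{abstract}

\end{frontmatter}

\section{Summary and discussion}\label{intro}

\begin{theorem}[see \cite{doerr,pinelis21}]\label{th:main}
Write $X=X_{n,p}$ for the number of successes in $n$ independent trials, each with success probability $p$, and put $c:=\ln(4/3)$. If
\begin{equation}\label{eq:p}
c/n\le p<1,
\end{equation}
then
\begin{equation}\label{eq:main}
\P(X>\E X)\ge1/4,
\end{equation}
with equality exactly when $n=2$ and $p=1/2$. No smaller constant can take the place of $c$ in \eqref{eq:p}.
\end{theorem}

The same argument yields a larger bound when the mean is farther from $0$ and $n$.

\begin{proposition}\label{prop:m}
If $m$ is a positive integer and $m\le np<n-m+1$, then
\begin{equation*}
\P(X>\E X)\ge\frac12-\frac1{2^{2m+1}}\binom{2m}m,
\end{equation*}
with equality exactly when $n=2m$ and $p=1/2$.
\end{proposition}

The point of this note is the proof of Theorem~\ref{th:main} in Section~\ref{proofs}, which relies on no outside result. The difficulty lies in the case of an integer mean, that is, in bounding
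\begin{equation*}
a(n,k):=\P(X_{n,k/n}>k)
\end{equation*}
for $1\le k\le n-1$. The idea is to look at the function $t\mapsto\P(X_{n,t}>k)$, which is strictly convex on $[0,k/(n-1)]$. At the point $k/n$, this function takes the value $a(n,k)$. For $j\in\{k-1,k\}$, its tangent line at $j/(n-1)$ takes, at that same point $k/n$, exactly the value $a(n-1,j)$. Hence
\begin{equation}\label{eq:step}
a(n,k)>a(n-1,j)\quad\text{for }1\le k\le n-1\text{ and }j\in\{k-1,k\}.
\end{equation}
So trials can be removed one at a time, until one reaches $a(2,1)=1/4$.

Earlier, Greenberg and Mohri \cite{gm} proved that $\P(X\ge\E X)>1/4$ for $p>1/n$, by means of the Camp--Paulson normal approximation. Rigollet and Tong \cite{rt} had obtained a related bound for $p\le1/2$. Under condition \eqref{eq:p}, inequality \eqref{eq:main} has been reached in three ways.
\begin{enumerate}
\item[(i)] \emph{Approximation, followed by a study of small cases.} Doerr \cite{doerr} obtained \eqref{eq:main} and its equality case from the theorem on the binomial median, Stirling's formula with error bounds, and separate computations for the parameters that these tools miss. The second proof of Pinelis \cite{pinelis21} uses a Berry--Esseen bound with explicit constants and has five cases.

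\item[(ii)] \emph{Hoeffding's extremal theorem.} Hoeffding \cite{hoeffding} showed, in particular, that among all sums of $n$ independent indicators with a given integer mean $k$, the binomial is the most likely to exceed $k$. The first proof in \cite{pinelis21} quotes the case $j=k$ of \eqref{eq:step}, a consequence of Hoeffding's results due to Anderson and Samuels \cite{as}, and then uses the monotonicity of $(1-1/m)^m$. Wiklund \cite[Corollary~3 and Theorem~1]{wiklund} deduces both cases of \eqref{eq:step}, in non-strict form, from Hoeffding's theorem, with credit to \cite{as,js}, and iterates them down to $a(2,1)$.

\item[(iii)] \emph{Log-concavity.} Ai, Karagiannis, Ku\v{z}elka and Pelekis \cite{akkp} recover \eqref{eq:main} from a more general theorem on distributions with log-concave tails. Their proof has two regimes, each with its own comparison of the tail with a geometric series. One ends with a quadratic inequality, and the other with an optimization and the monotonicity of $(1-1/m)^m$.
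\end{enumerate}

The works in (ii) are the closest to this note. The inequalities \eqref{eq:step} and the descent to $a(2,1)$ come from there, and the inequality in Proposition~\ref{prop:m} also follows from Hoeffding's theorem. The routine parts of the proof (rounding the mean down, the case $np<1$, and the optimality of $c$) are done as in \cite{doerr,pinelis21}.

What appears to be new is the observation that the two sides of \eqref{eq:step} are the values, at one point, of a convex function and of its tangent line. In (ii), the substance of the proof is the quoted solution of an extremal problem in $n$ variables. Here it is replaced by the single display \eqref{eq:tangent}, which treats both values of $j$ at once and gives the strictness needed for the equality case. The estimates and small cases of (i) and (iii) are not needed either.

Related comparisons of neighboring tail probabilities, made through beta or gamma integrals, can be found in \cite{rt}, \cite{pinelis20} and \cite[Lemma~6.1]{janson}. The last of these proves a Poisson analogue of the case $j=k-1$ of \eqref{eq:step}, by integration by parts and the monotonicity of a gamma density up to its mode.

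\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For integers $1\le k\le n-1$ and $t\in[0,1]$, let
\begin{equation*}
F(t):=\P(X_{n,t}>k),\qquad
b(t):=\P(X_{n-1,t}=k)=\binom{n-1}k t^k(1-t)^{n-1-k}.
\end{equation*}
Then
\begin{equation}\label{eq:F}
F(t)=\P(X_{n-1,t}>k)+t\,b(t)\qquad\text{and}\qquad F'(t)=n\,b(t).
\end{equation}
The first identity is obtained by conditioning on the first $n-1$ trials. The second is the telescoping sum, over $i>k$, of the identities
\begin{equation*}
\tfrac{d}{dt}\P(X_{n,t}=i)=n\P(X_{n-1,t}=i-1)-n\P(X_{n-1,t}=i).
\end{equation*}

Since $(\ln b)'(t)=\frac{k-(n-1)t}{t(1-t)}$, the function $b$ is strictly increasing on $[0,\frac k{n-1}]$, and so $F$ is strictly convex there. Take $j\in\{k-1,k\}$ and $t:=\frac j{n-1}$. As $\frac{k-1}{n-1}<\frac kn<\frac k{n-1}$, the points $t$ and $\frac kn$ are distinct and lie in that interval. The tangent line at $t$ therefore gives, by \eqref{eq:F},
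\begin{equation}\label{eq:tangent}
\begin{aligned}
a(n,k)=F(k/n)&>F(t)+(k/n-t)F'(t)\\
&=\P(X_{n-1,t}>k)+(k-j)\P(X_{n-1,t}=k)\\
&=\P(X_{n-1,t}>j)=a(n-1,j).
\end{aligned}
\end{equation}
This is \eqref{eq:step}. If $n\ge3$, the choice $j=\max(k-1,1)$ satisfies $1\le j\le n-2$. So, by induction on $n$, we have $a(n,k)\ge a(2,1)=1/4$ whenever $1\le k\le n-1$, with equality only for $n=2$.

Now let $p$ satisfy \eqref{eq:p} and put $k:=\fl{np}$, so that $0\le k\le n-1$. If $k\ge1$, then
\begin{equation}\label{eq:round}
\P(X>\E X)=F(p)\ge F(k/n)=a(n,k),
\end{equation}
strictly unless $p=k/n$, because $F'>0$ on $(0,1)$. Thus \eqref{eq:main} holds, with equality exactly when $n=2$ and $p=1/2$. If $k=0$, then
\begin{equation*}
\P(X>\E X)=1-(1-p)^n>1-e^{-np}\ge1-e^{-c}=1/4.
\end{equation*}

Finally, if $0<c'<c$ and $p=c'/n$, then $\P(X>\E X)=1-(1-c'/n)^n$, which tends to $1-e^{-c'}<1/4$ as $n\to\infty$. Hence $c$ cannot be lowered.
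\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:m}]
Here $k:=\fl{np}$ satisfies $m\le k\le n-m$. If $n>2m$, then $j:=\max(k-1,m)$ belongs to $\{k-1,k\}$ and satisfies $m\le j\le(n-1)-m$. By \eqref{eq:step} and induction on $n$, we get $a(n,k)\ge a(2m,m)$, with equality only for $n=2m$. The distribution of $X_{2m,1/2}$ is symmetric about $m$, so
\begin{equation*}
a(2m,m)=\frac{1-\P(X_{2m,1/2}=m)}2=\frac12-\frac1{2^{2m+1}}\binom{2m}m.
\end{equation*}
It remains to apply \eqref{eq:round}, where equality holds exactly when $p=k/n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akkp}
J.~Ai, V.~Karagiannis, O.~Ku\v{z}elka, C.~Pelekis,
On the probability that a discrete IFR random variable exceeds its mean,
arXiv:2610.24726 (2026).

\bibitem{as}
T.~W.~Anderson, S.~M.~Samuels,
Some inequalities among binomial and Poisson probabilities,
in: Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol.~1, University of California Press, 1967, pp.~1--12.

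\bibitem{doerr}
B.~Doerr,
An elementary analysis of the probability that a binomial random variable exceeds its expectation,
Statist. Probab. Lett. 139 (2018) 67--74.

\bibitem{gm}
S.~Greenberg, M.~Mohri,
Tight lower bound on the probability of a binomial exceeding its expectation,
Statist. Probab. Lett. 86 (2014) 91--98.

\bibitem{hoeffding}
W.~Hoeffding,
On the distribution of the number of successes in independent trials,
Ann. Math. Statist. 27 (1956) 713--721.

\bibitem{janson}
S.~Janson,
On the probability that a binomial variable is at most its expectation,
arXiv:2009.13781 (2020).

\bibitem{js}
K.~Jogdeo, S.~M.~Samuels,
Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation,
Ann. Math. Statist. 39 (1968) 1191--1195.

\bibitem{pinelis20}
I.~Pinelis,
Monotonicity properties of the Poisson approximation to the binomial distribution,
arXiv:2008.01125 (2020).

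\bibitem{pinelis21}
I.~Pinelis,
Best lower bound on the probability of a binomial exceeding its expectation,
Statist. Probab. Lett. 179 (2021) 109224; arXiv:2108.04916.

\bibitem{rt}
P.~Rigollet, X.~Tong,
Neyman--Pearson classification, convexity and stochastic constraints,
J. Mach. Learn. Res. 12 (2011) 2831--2855.

\bibitem{wiklund}
T.~Wiklund,
Another look at binomial and related distributions exceeding values close to their centre,
arXiv:2308.05435 (2023).

\end{thebibliography}

\end{document}
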